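# The Scaling of Encoder Size in Wyner Multi-View Learning with Equally Weighted Bipartitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The representation form of Wyner multi-view learning seeks a low-rate encoder that leaves little conditional mutual information across each bipartition of $V$ views. Huang and El Gamal asked how its complexity scales with $V$. We determine the required encoder size when all bipartitions are treated equally and the alphabets are fixed. Encoders with $O(V^d)$ parameters match the rate of any encoder and, up to an arbitrarily small additive error, multiply its average residual information by at most $1/(1-2^{-d})$. For every smaller factor, we construct sources with binary views and a fixed number of labels that defeat any given encoder class of pseudo-dimension $o(V^{d+1})$. For the largest residual over all bipartitions, the optimal factors are $2,\ 5/3,\ (2+\sqrt7)/3,\dots$. Under either criterion, linear size therefore costs exactly a factor of two in the worst case. The results concern size rather than running time, and the constant in $O(V^d)$ is not explicit.

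## I. Introduction

Unsupervised multi-view learning looks for a label that explains the dependence among several observations of one object. Wyner's common information [1] makes this precise: the label should make the views conditionally independent while carrying as little information as possible.

Huang and El Gamal [2] proposed two relaxations for $V$ views. Their *variational form* fits a mixture of product distributions and has linearly many parameters. Their *representation form* keeps the source fixed and optimizes an encoder, subject to a bound on the conditional mutual information across every bipartition. They measure complexity by the number of parameters and leave the scaling of the second form open [2, Sec. III]. Their later paper [3] gives a new solver for it, still with $O(|\mathcal Z||\mathcal X|^V)$ parameters. Total correlation gives a different relaxation [4], and objectives built on it lead to product-form encoders [5]. However, total correlation can exceed every bipartition information by a factor $V-1$. Computing Wyner's common information is NP-hard [6], but this does not bound the size of a good encoder. We know of no earlier subexponential size guarantee for the representation form, nor of a lower bound for arbitrary encoder classes.

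This paper answers the question for equal multipliers and for equal thresholds, with fixed alphabets and an arbitrarily small additive error. The answer is a staircase. Size $O(V^d)$ achieves an explicit approximation factor, and the worst-case factor cannot be improved until the size reaches order $V^{d+1}$.

The closest structural results are the decompositions of measures into near-products by Austin [7] and Eldan [8]. Our Lemma 1 is of this type, and its sampling step follows [7]. Arnese and Lacker [9] prove quadratic decay of total correlation under subsampling for smooth strongly log-concave laws. Our Lemma 3 is a Shearer inequality [10] of every order, for bounded densities on product spaces. Its proof uses the conditional independence argument behind the Aldous–Hoover theorem [11]. We also borrow a sampling inequality for submodular functions [12], the idea of simulating a label from a few tests [13], [14], and the second-moment method for spiked tensors [15].

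*Notation.* Logarithms are natural. The source $X=(X_1,\dots,X_V)$ has law $P$ on $[q]^V$. A $k$-ary encoder $K(z|x)$ produces $Z\in[k]$. Its *rate* is $I(P,K)=I(X;Z)$, and its *residuals* are

$$\rho_S(P,K)=I(X_S;X_{S^c}|Z),\qquad \rho_{\rm av}=2^{-V}\sum_{S\subseteq[V]}\rho_S,\qquad \rho_{\max}=\max_S\rho_S .$$

The symbol $\star$ stands for av or max. A *cut function* is a symmetric submodular set function that vanishes on $\emptyset$. Cut functions are nonnegative, and $S\mapsto\rho_S$ is one. We often use the identity

$$\rho_S=I(X_S;X_{S^c})+H(Z|X_S)+H(Z|X_{S^c})-H(Z|X)-H(Z)\tag{1}$$

and two standard facts.

- **(F1)** Conditioning on a further variable $F$ changes a conditional mutual information by at most $H(F)$.
- **(F2)** $H(Z|A)$ is uniformly continuous in the law of $(Z,A)$ under total variation, with a modulus that depends only on the alphabet size of $Z$ [16].

## II. The Polynomial Encoders

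With equal thresholds, the representation form minimizes the rate subject to $\rho_{\max}\le\eta$. With equal multipliers, its Lagrangian is $I+\Gamma\rho_{\rm av}$, before additive constants are dropped. Both problems lead to the following definition.

A class $\mathcal E$ of $k$-ary encoders on $[q]^V$ is *$(\alpha,\varepsilon)$-universal for $\star$* if, for every $P$ and every $k$-ary $K$, some $K'\in\mathcal E$ satisfies

$$I(P,K')\le I(P,K),\qquad \rho_\star(P,K')\le\alpha\,\rho_\star(P,K)+\varepsilon .$$

A single unrestricted real number can store a whole table, so a lower bound needs a robust notion of size. We use the pseudo-dimension. Thus $\dim\mathcal E$ is the largest VC dimension, over $z$, of the family of sets $\{(x,t):K(z|x)>t\}$ with $K\in\mathcal E$. A class described by $B$ bits has $\dim\mathcal E\le B$.

A *degree-$d$ feature* is a bit $\mathbf 1[f(x)\ge0]$, where $f$ is a sum of functions of at most $d$ views each. Let $\mathcal E_{d,C}$ consist of the $k$-ary encoders that depend on $x$ only through $C$ such features. The functions $f$ form a space of dimension $D\le(qV)^d$, so this class has at most $C(qV)^d+k2^C$ parameters. By Sauer's lemma, it induces at most $(em/D)^{CD}(m+1)^{2^C}$ patterns on $m\ge D$ points. Hence $\dim\mathcal E_{d,C}=O_C((qV)^d)$.

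To state the factors, put

$$g_d(\omega)=\Big(\frac{1+\sqrt\omega}2\Big)^{d+1}+\Big(\frac{1-\sqrt\omega}2\Big)^{d+1},$$

a polynomial in $\omega$ with nonnegative coefficients. For $d\ge1$, let $\omega_d\in[0,1)$ be the unique solution of $g_d(\omega)=(1-\omega)/2$. Define

$$\alpha_d^{\rm av}=\frac1{1-2^{-d}},\qquad \alpha_d^{\max}=\frac2{1+\omega_d},\qquad\alpha_0^\star=\infty .$$

**Theorem 1.** *For all $d\ge1$, $k\ge2$ and $\varepsilon>0$, there is $C=C(d,k,\varepsilon)$ such that $\mathcal E_{d,C}$ is $(\alpha_d^\star,\varepsilon)$-universal for $\star$, for both criteria and all $V$ and $q$.*

*Proof.* See Appendix D. ∎

The proof predicts $Z$ from each side of a bipartition with a few features. It rests on three lemmas. The first supplies reference distributions.

**Lemma 1.** *For all $R,\varepsilon>0$ there is $N$, independent of $V$ and $q$, with the following property. If $2^{-V}\sum_SI(X_S;X_{S^c})\le R$, then there are strictly positive product laws $Q_1,\dots,Q_N$ such that $P(X)\le N\sum_uQ_u(X)$ with probability at least $1-\varepsilon$.*

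*Proof.* See Appendix A. ∎

Now group the views into $n$ blocks, some possibly empty. For $J\subseteq[n]$, let $X_J$ collect the views in the blocks of $J$. Given a law $\bar Q$ with independent blocks and a function $W$ of $x$, write

$$\mathsf D(W)=D(P_{W,Z}\,\|\,\bar Q_W\times P_Z)=I(W;Z)+D(P_W\|\bar Q_W).$$

Independence of the blocks and data processing give

$$I(X_J;X_{J^c}|Z)=\mathsf D(X)-\mathsf D(X_J)-\mathsf D(X_{J^c}),\qquad I(Z;X_J|W)\le\mathsf D(X_J)-\mathsf D(W),\tag{2}$$

where $W$ is any function of $x_J$.

A set of views is *crowded* if two of its members lie in one block. A *block-linear feature* is a bit $\mathbf 1[f\ge0]$, where $f$ is a sum of functions that each depend on an uncrowded set. Fixing all but $d$ blocks turns it into a degree-$d$ feature.

**Lemma 2.** *Let $P(x,z)=h_z(x)\sum_{u\le N}Q_u(x)$, with $0\le h_z\le2N$ and strictly positive product laws $Q_u$. Let $\bar Q$ be the product of the block marginals of $N^{-1}\sum_uQ_u$. Let $h_z=\sum_{B\subseteq[V]}h_{z,u,B}$ be the Efron–Stein decomposition under $Q_u$ [17, Ch. 8]. If $1/\tau$ is a positive integer, then each $J$ has a tuple $\Xi_J$ of at most $C_0(n,N,k,\tau)$ block-linear features of $x_J$ with*

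$$\mathsf D(X_J)-\mathsf D(\Xi_J)\le5kN^2\tau+\frac2\tau\sum_{z,u}\sum_B\|h_{z,u,B}\|^2_{L^2(Q_u)} .$$

*Here $B$ ranges over the crowded sets of views inside the blocks of $J$.*

*Proof.* See Appendix B. ∎

The next lemma is the source of the factor $1/(1-2^{-d})$. Given maps $\Xi_{J'}$, a *$d$-section inside $J$* is obtained from one of them by fixing all blocks outside some $A\subseteq J$ with $|A|\le d$.

**Lemma 3.** *For all $n,d,k,M$ and $\varepsilon>0$ there is $C_1$ with the following property. Let $\bar Q$ have $n$ independent blocks, let $P_X\le M\bar Q$ and $Z\in[k]$, and let each $\Xi_J$ be a map of $x_J$ into $[M]$. Then there exist a supermodular function $\phi$ on $2^{[n]}$ with $\phi(\emptyset)=0$, numbers $c_A\ge0$ indexed by the sets $A\subseteq[n]$ with $|A|>d$, and tuples $W_J$ of at most $C_1$ $d$-sections inside $J$, such that for all $J$:*

1. *$\phi([n])+\sum_Ac_A\le\mathsf D(X)+\varepsilon$;*
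2. *$\mathsf D(\Xi_J)\le\phi(J)+\sum_{A\subseteq J}c_A+\varepsilon$;*
3. *$\mathsf D(W_J)\ge\phi(J)-\varepsilon$.*

*Proof.* See Appendix C. ∎

Thus the information that the features miss can be charged to sets of more than $d$ blocks. A random bipartition splits each such set with probability at least $1-2^{-d}$, and the original encoder already pays for the split sets in its residual.

## III. The Planted Sources

The converse holds even when the small encoders may use more labels and a larger rate.

**Theorem 2.** *Fix $\star$, $d\ge0$, $1\le\alpha<\alpha_d^\star$ and $m\ge1$. There are $q$ and $k$ such that, for every $k'$, the following holds for some $c>0$ and all large $V$. For every class $\mathcal E$ of $k'$-ary encoders on $[q]^V$ with $\dim\mathcal E\le cV^{d+1}$, there are a source $P$ and a $k$-ary encoder $K$ with*

$$\rho_\star(P,K')>\alpha\,\rho_\star(P,K)+1\quad\text{for every }K'\in\mathcal E\text{ with }I(P,K')\le m\log k .$$

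*One can take $q=2$ if $\star={\rm av}$ or $d\le1$.*

*Proof.* See Appendix F. ∎

The construction has three steps. Let $\ell$ be a large even integer, and put $k=\ell2^\ell$, $L=\log k$ and $r=d+1$.

**Step 1: the base law $P_0$.** The label $Y$ is uniform on $[k]$. Each label owns a *tag* of $\ell$ binary views. The tag of $Y$ is all ones, and the other tag bits are independent and fair. There are also $n$ *bulk* views carrying independent fair signs $\sigma_i$. Here $n$ is the largest even integer not above $V-k\ell$, and a leftover view is constant. Split the bulk into two equal halves.

The remaining parameters depend on the criterion.

| | $\star={\rm av}$ | $\star=\max$ |
|---|---|---|
| Family $\mathcal A$ | all $r$-subsets of the bulk | all $r$-subsets of either half |
| Strength $\beta$ | $2^dL$ | $L$ |
| Test cut $S_*$ | uniformly random | one half of the bulk and half of every tag |
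| Edge information $a$ | $0$ | $0$ if $d\le1$, otherwise $2Lg_d'(\omega_d)$ |

**Step 2: edges, used only if $a>0$.** Join the two halves by an $\ell^2$-regular bipartite multigraph whose second singular value is at most $2\ell$. Such graphs exist for every even $n$ [18]. For each edge, append to its two endpoint views an independent pair of fair signs with correlation $\kappa>0$. Choose $\kappa$ so that the mutual informations of all pairs sum to $a$. Then $\kappa\to0$ as $n\to\infty$, and $q=2^{\ell^2+1}$ suffices. These signs are part of $P_0$.

**Step 3: the hidden polynomials.** For $\theta\in\mathbb R^{[k]\times\mathcal A}$ and $\sigma^A=\prod_{i\in A}\sigma_i$, set

$$G_\theta(x,y)=|\mathcal A|^{-1/2}\sum_{A\in\mathcal A}\theta_{y,A}\sigma^A,\qquad w_\theta=e^{\sqrt{2\beta}\,G_\theta-\beta},\qquad P_\theta(x,y)\propto P_0(x,y)\,w_\theta(x,y).$$

The source is the $X$-marginal of $P_\theta$, and the good encoder is $K_\theta(y|x)=P_\theta(y|x)$.

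The tags are deliberately a little too short. About $\ell$ of them are all ones, so an encoder that relies on the tags gains little by naming a few candidates. Each side of the test cut learns about $L/2$ nats on $Y$ from the tags and the other $L/2$ from the polynomials. To use the polynomials, an encoder must adapt to their $\Theta(V^{d+1})$ coefficients.

We first analyze a random $\theta$. Let $\gamma$ be standard Gaussian measure, and give $(X,Y,\theta)$ the density $w_\theta(x,y)$ with respect to $P_0\times\gamma$. Equivalently, draw $(X,Y)\sim P_0$ and shift each Gaussian $\theta_{Y,A}$ by $\sqrt{2\beta/|\mathcal A|}\,\sigma^A$. Given $\theta$, the pair $(X,Y)$ has law $P_\theta$. Let $\nu(S)$ be the fraction of $\mathcal A$ contained in $S$.

**Lemma 4.** *Fix $d,\ell,k'$. Under this joint law, let $Z$ be produced from $X$ by a $k'$-ary encoder that does not depend on $\theta$. As $n\to\infty$, the following hold uniformly in $S$ and in the encoder.*

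- *(a) $I(Z;\theta|X_S,Y)=o(1)$, and $\chi^2({\rm Law}(\theta|Y=y)\,\|\,\gamma)=o(1)$ for every $y$.*
- *(b) $I(X_S;X_{S^c}|Y,\theta)\le v_S+o(1)$, where $v_S=I(X_S;X_{S^c}|Y)+\beta\,(1-\nu(S)-\nu(S^c))$.*
- *(c) $\mathbb E_{S_*}[H(Y|X_{S_*},\theta)+H(Y|X_{S_*^c},\theta)]\le c_0\sqrt L+o(1)$, with $c_0$ absolute.*
- *(d) $I(Y;Z)\le\frac2\ell I(X;Z)+9$.*
- *(e) $I(X_{S_*};Z|Y)+I(X_{S_*^c};Z|Y)\le I(X;Z|Y)+o(1)$ for every value of $S_*$.*

*Proof.* See Appendix E. ∎

Gaussian concentration then produces one $\theta$ that defeats a whole class of encoders. The two theorems combine as follows.

**Corollary 1.** *Fix $\star$ and $\alpha>1$, and let $d$ be the least integer with $\alpha_d^\star\le\alpha$. For all fixed $q,k,\varepsilon$, the least dimension of an $(\alpha,\varepsilon)$-universal class is $O(V^d)$. There are fixed $q,k$ for which it is $\Theta(V^d)$ for every fixed $\varepsilon\in(0,1]$.*

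*Proof.* Apply Theorem 1 with $d$, and Theorem 2 with $d-1$, $m=1$ and $k'=k$. ∎

The same factors govern the Lagrangian $I+\Gamma\rho_{\rm av}$ over $k$-ary encoders. By Theorem 1, restricting to $\mathcal E_{d,C}$ gives a value of at most $\alpha_d^{\rm av}\,{\rm OPT}+\Gamma\varepsilon$. On the source of Theorem 2 with $k'=k$, every encoder in the class has a value above $\alpha\,{\rm OPT}+\Gamma/2$ once $\Gamma\ge2\alpha\log k$.

## IV. Numerical Values

The table evaluates the two formulas.

| Encoder size | Factor for $\rho_{\rm av}$ | Factor for $\rho_{\max}$ |
|---|---|---|
| $V$ | $2$ | $2$ |
| $V^2$ | $4/3$ | $5/3$ |
| $V^3$ | $8/7$ | $(2+\sqrt7)/3\approx1.549$ |
| $V^4$ | $16/15$ | $\approx1.477$ |

With $t=(1-\sqrt{\omega_d})/2$, the defining equation reads $t^{d+1}+(1-t)^{d+1}=2t(1-t)$. Hence $t\sim(\log d)/d$ and $\alpha_d^{\max}-1\sim2(\log d)/d$. For a factor $1+\delta$, the worst-case exponent of $V$ is therefore $\lceil\log_2(1+1/\delta)\rceil$ for the average residual, and $(2+o(1))\,\delta^{-1}\log(1/\delta)$ for the largest residual as $\delta\to0$. A loss of ten percent requires size $V^4$ in the first case and $V^{49}$ in the second.

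## V. Conclusion

For fixed alphabets and equally weighted bipartitions, the representation form admits encoders of linear size. They need no extra rate and at most double the residual, up to a small additive error. The factor two is optimal in the worst case for all subquadratic classes, and Corollary 1 gives the exact exponent for every smaller factor above one. Our constant $C(d,k,\varepsilon)$ comes from a compactness argument. We have not determined its growth, treated unequal weights, or given an efficient method for finding the encoder.

## Appendix A: Proof of Lemma 1

Let $S$ be uniformly random, and put ${\rm TC}(X_S|U)=\sum_{i\in S}H(X_i|U)-H(X_S|U)$. Choose a finite-valued $U$ that minimizes

$$I(X;U)+3\,\mathbb E_SI(X_S;X_{S^c}|U).$$

This objective is an average of a continuous function of $P_{X|U}$, so the minimum is attained by Carathéodory's theorem. It is at most $3R$. Comparing $U$ with any pair $(U,U')$ and using (1) gives

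$$\mathbb E_SI(X_S;U'|U)\le\tfrac23I(X;U'|U).$$

Take $U'$ to be a fresh sample of $X_i$ given $(X_{[i-1]},U)$. Then

$$\mathbb E_SI(X_i;X_{S\cap[i-1]}|U)\le\tfrac23I(X_i;X_{[i-1]}|U).$$

The event $i\in S$ has probability $1/2$ and is independent of $S\cap[i-1]$. Summing over $i$ with the chain rule gives $\mathbb E_S{\rm TC}(X_S|U)\le\frac13{\rm TC}(X|U)$. Therefore

$$\mathbb E_SI(X_S;X_{S^c}|U)={\rm TC}(X|U)-2\,\mathbb E_S{\rm TC}(X_S|U)\ge\tfrac13{\rm TC}(X|U),$$

and so $I(X;U)+{\rm TC}(X|U)\le3R$.

Let $Q^u$ be the product of the marginals of $P(\cdot|u)$. Put $A=4(3R+4)/\varepsilon$, and call $(x,u)$ *good* if both $P(x|u)/P(x)$ and $P(x|u)/Q^u(x)$ lie in $[e^{-A},e^A]$. For any two laws, $\mathbb E_\mu|\log(d\mu/d\mu')|\le D(\mu\|\mu')+2$. Hence $(X,U)$ is good with probability at least $1-\varepsilon/4$.

Outside a set of $x$ of probability at most $\varepsilon/2$, the conditional probability of being good is at least $1/2$. For such $x$, the good values of $u$ have $P_U$-mass at least $e^{-A}/2$, and each of them satisfies $P(x)\le e^{2A}Q^u(x)$.

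Draw $N$ values independently from $P_U$. The expected mass of the $x$ for which none is good is at most $\varepsilon/2+\exp(-Ne^{-A}/2)$. Choose $N\ge2e^{2A}$ so that this is at most $\varepsilon$, and fix a draw that does as well. Finally, mix each one-view marginal with the uniform law, with weight $1/(2V)$. The resulting product is strictly positive and is at least $Q^u/2$. ∎

## Appendix B: Proof of Lemma 2

Fix $J$, and let $\bar h_{z,u}=\mathbb E_{Q_u}[h_z|x_J]$, so that

$$P(x_J,z)=\sum_uQ_u(x_J)\,\bar h_{z,u}(x_J).$$

The function $\bar h_{z,u}$ is the sum of the terms $h_{z,u,B}$ with $B$ inside the blocks of $J$. Let $f_{z,u}$ be the sum of the uncrowded ones. Clip $f_{z,u}$ to $[0,2N]$, and let $\hat h_{z,u}$ be the smallest multiple of $\tau$ strictly above the result. Then $\hat h_{z,u}$ is determined by $2N/\tau$ block-linear features, and

$$\tau\le\hat h_{z,u}\le2N+1,\qquad|\hat h_{z,u}-\bar h_{z,u}|\le|f_{z,u}-\bar h_{z,u}|+\tau .$$

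Next consider

$$\Lambda_u=\frac{Q_u(x_J)}{\bar Q(x_J)}=\prod_{b\in J}\frac{N}{1+\sum_{u'\ne u}Q_{u'}(x_b)/Q_u(x_b)} .$$

Each $\log(Q_{u'}(x_b)/Q_u(x_b))$ is a sum of one-view functions. As a function of these logarithms, $\Lambda_u$ extends continuously to the compact product of intervals $[-\infty,\infty]$. Comparing the logarithms with a finite grid therefore determines some $\hat\Lambda_u\in[\Lambda_u,\Lambda_u+\tau]$. The grid depends only on $n,N,\tau$. Let $\Xi_J$ consist of all the features used so far.

Let $\psi(a,b)=a\log(a/b)-a+b$. This function is nonnegative, subadditive, and at most $(a-b)^2/b$. For any positive function $m$ of $(\Xi_J,z)$,

$$\mathsf D(X_J)-\mathsf D(\Xi_J)\le\sum_{x_J,z}\psi\big(P(x_J,z),\,m\,\bar Q(x_J)\big),$$

because the difference between the two sides is $\sum_{\xi,z}\psi(P(\xi,z),m(\xi,z)\bar Q(\xi))$.

Take $m=\sum_u\hat\Lambda_u\hat h_{z,u}$. The right side exceeds its value with $\Lambda_u$ in place of $\hat\Lambda_u$ by at most $kN(2N+1)\tau$. By subadditivity, that value is at most

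$$\sum_{z,u}\mathbb E_{Q_u}\psi(\bar h_{z,u},\hat h_{z,u})\le\sum_{z,u}\Big(\frac2\tau\|f_{z,u}-\bar h_{z,u}\|^2_{L^2(Q_u)}+2\tau\Big).$$

Orthogonality of the Efron–Stein terms completes the proof. ∎

## Appendix C: Proof of Lemma 3

Suppose that the lemma fails, and take a sequence of counterexamples for $C_1=1,2,\dots$. We construct the required objects in a limit.

### A. The limiting array

In each counterexample, draw independent samples $y_b^1,y_b^2,\dots$ from every block marginal of $\bar Q$, independently of $(X,Z)$. Put $y_b^0=X_b$. For $\mathbf j\in\{0,1,\dots\}^n$, define

$$G_{\mathbf j}=\big(\Xi_J(y_1^{j_1},\dots,y_n^{j_n})\big)_{J\subseteq[n]} .$$

The *type* of this entry is $\{b:j_b=0\}$. Let $\mathbb P$ be the law of $(G,Z)$. Let $\mathbb Q$ be the law of $G$ when $X$ is drawn from $\bar Q$ instead.

The entries lie in a fixed finite set, so both laws converge along a subsequence. From now on $\mathbb P$ and $\mathbb Q$ denote the limits. They inherit three properties:

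- $\mathbb P_G\le M\mathbb Q$.
- $\mathbb Q$ is invariant when an injection is applied to each index coordinate.
- Under $\mathbb P$, the entries of type $\emptyset$ have their $\mathbb Q$-law and are independent of $Z$.

Let $G_A$ be the family of entries of type $A$. For a nonempty downward-closed family $\mathcal K\subseteq2^{[n]}$, put $G_{\mathcal K}=(G_A)_{A\in\mathcal K}$ and

$$\Phi(\mathcal K)=D(\mathbb P_{G_{\mathcal K},Z}\,\|\,\mathbb Q_{G_{\mathcal K}}\times\mathbb P_Z)\le\log(kM).$$

The function $\Phi$ is nondecreasing, and $\Phi(\{\emptyset\})=0$.

### B. Increasing increments

Fix $A\ne\emptyset$, and let $\partial A$ be the family of its proper subsets. Let $\zeta$ consist of all entries whose type does not contain $A$. We claim that under $\mathbb Q$, the families $G_A$ and $\zeta$ are conditionally independent given $G_{\partial A}$.

Let $\xi$ be a finite subfamily of $G_A$, with all indices at most $j_0$. In each coordinate outside $A$, apply a bijection $\{0,1,\dots\}\to\{1,2,\dots\}$ that fixes $1,\dots,j_0$. This fixes $\xi$ and maps $\zeta$ onto $G_{\partial A}$. Hence $H(\xi|\zeta)=H(\xi|G_{\partial A})$ under $\mathbb Q$. Since $G_{\partial A}$ is part of $\zeta$, the claim follows.

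Suppose now that $\partial A\subseteq\mathcal K$ and $A\notin\mathcal K$. The chain rule and the claim give

$$\Phi(\mathcal K\cup\{A\})-\Phi(\mathcal K)=\mathbb E_{\mathbb P}\,D\big(\mathbb P_{G_A|G_{\mathcal K},Z}\,\big\|\,\mathbb Q_{G_A|G_{\partial A}}\big).\tag{3}$$

The second argument does not depend on $\mathcal K$. By convexity of relative entropy, the increment (3) is nondecreasing in $\mathcal K$.

Given $\mathcal K$ and $\mathcal K'$, add the members of $\mathcal K'\setminus\mathcal K$ in order of size, once to $\mathcal K\cap\mathcal K'$ and once to $\mathcal K$. Comparing increments shows that $\Phi$ is supermodular. Since $\Phi$ is also nondecreasing, the function

$$\phi(J)=\Phi(\{A\subseteq J:|A|\le d\})$$

is supermodular, and $\phi(\emptyset)=0$.

Start from all sets of size at most $d$, and add the remaining sets in order of size. Let $c_A\ge0$ be the increment when $A$ is added. Running the same process inside $J$ can only decrease each increment. Thus

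$$\Phi(2^J)\le\phi(J)+\sum_{A\subseteq J}c_A,\qquad\text{with equality for }J=[n].\tag{4}$$

### C. Return to the sequence

For any finite family of entries, the divergence defining $\Phi$ converges along the subsequence, because of the domination by $M$. Also, $\Phi(\mathcal K)$ is the supremum of these divergences over the finite subfamilies of $G_{\mathcal K}$.

In each counterexample, data processing bounds every such divergence by $\mathsf D(X)$. Hence $\Phi(2^{[n]})\le\liminf\mathsf D(X)$. The value $\Xi_J(X_J)$ is part of a single entry of type $J$, so $\lim\mathsf D(\Xi_J)\le\Phi(2^J)$. With (4), these facts give statements 1 and 2 for all late terms.

For each $J$, choose finitely many entries, with types $A\subseteq J$ of size at most $d$, whose divergence exceeds $\phi(J)-\varepsilon$. The same inequality holds for all late terms. By convexity, it survives some choice of fixed values for the samples $y_b^j$ with $j\ge1$. The chosen entries then form a tuple of $d$-sections inside $J$, whose length does not depend on the term. This gives statement 3 with a bounded $C_1$, a contradiction. ∎

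## Appendix D: Proof of Theorem 1

Fix $P$, $K$ and $\star$, and write $\alpha=\alpha_d^\star=1/(1-s)$. Let $\Delta_S$ be the least value of $I(Z;X_S|W)$ over tuples $W$ of at most $C_2$ degree-$d$ features of $x_S$. Put

$$\tilde\rho_S=\rho_S+\Delta_S+\Delta_{S^c}.$$

We first show that, for a suitable $C_2(d,k,\varepsilon)$,

$$\tilde\rho_\star\le\alpha\rho_\star+\varepsilon/2 .\tag{5}$$

Since $\Delta_S\le\log k$, we may assume that $\rho_\star\le2\log k/(\alpha-1)$. By (F1), the hypothesis of Lemma 1 then holds with an $R$ that depends only on $d$ and $k$.

Apply Lemma 1 with a small error $\varepsilon_0\le1/2$. Let $E$ be the resulting set of $x$, let $p=P(E)$, and let $P'$ be the law of $(X,Z)$ given $X\in E$. Then $P'$ satisfies the hypothesis of Lemma 2. Primed quantities and $\mathsf D$ refer to $P'$. We write $\varepsilon'$ for any quantity that depends only on $\varepsilon_0$ and $k$ and tends to zero with $\varepsilon_0$.

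### A. Random blocks

Let $n$ be even. We choose a partition into $n$ blocks and, independently, a set $T$ of blocks.

- For $\star={\rm av}$, put each view independently in a uniform block, and let $T$ be a uniform set of $n/2$ blocks. As a set of views, $T$ is uniformly distributed. Put $t=1/2$.
- For $\star=\max$, fix a set $S$ of views. Put its views independently and uniformly in the first $n/2$ blocks, and the other views likewise in the last $n/2$. Obtain $T$ from $S$ by moving each block across the cut independently with probability $t=(1-\sqrt{\omega_d})/2$.

In both cases, a given set of more than $d$ blocks is left unsplit by $T$ with probability at most $s$. In the first case this holds because $s=2^{-d}$. In the second, a set with $i$ blocks in $S$ and $j$ blocks outside is unsplit with probability

$$(1-t)^it^j+t^i(1-t)^j\le(1-t)^{i+j}+t^{i+j}\le g_d(\omega_d)=s .$$

For every set $B$ of views and every integer $j\ge1$,

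$$\Pr(B\text{ is crowded and }B\subseteq T)\le j^2/n+(1-t)^j .$$

Indeed, a set of at most $j$ views is crowded with probability at most $j^2/n$. If $|B|>j$, fix $j$ of its views. When they occupy distinct blocks, they all lie in $T$ with probability at most $(1-t)^j$. The same bound holds for $T^c$.

Let $e_J=\mathsf D(X_J)-\mathsf D(\Xi_J)$ be the error in Lemma 2. Since $\sum_B\|h_{z,u,B}\|^2\le4N^2$, we can choose $\tau$, then $j$, and then $n$ so that

$$\mathbb E(e_T+e_{T^c})\le\varepsilon_0 .$$

None of these choices depends on $V$, $q$, $P$, $K$ or $S$.

### B. Comparing the residuals

For each partition, $P'_X\le2N^{n+2}\bar Q$, and $\Xi_J$ takes at most $2^{C_0}$ values. Apply Lemma 3 with error $\varepsilon_0$. Each $W_J$ is a tuple of at most $C_2=C_0C_1$ degree-$d$ features of $x_J$. Define

$$\delta=\mathsf D(X)-\phi([n]),\qquad\lambda(J)=\phi([n])-\phi(J)-\phi(J^c).$$

Then $\lambda$ is a cut function, and $\sum_Ac_A\le\delta+\varepsilon_0$. By (2) and Lemma 3,

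$$\rho'_J+I'(Z;X_J|W_J)+I'(Z;X_{J^c}|W_{J^c})\le\delta+\lambda(J)+2\varepsilon_0,$$

$$\rho'_J\ge\delta+\lambda(J)-\sum_{A\text{ unsplit by }J}c_A-2\varepsilon_0-e_J-e_{J^c}.$$

To return to $P$, define the cut function

$$\mu(J)=p\lambda(J)+(1-p)\,I(X_J;X_{J^c}\,|\,Z,\,X\notin E).$$

Apply (F1) to the indicator of $E$, and use $I(Z;X_J|W_J,X\notin E)\le\log k$. The two inequalities above give

$$\tilde\rho_J\le p\delta+\mu(J)+\varepsilon',\qquad \mathbb E\rho_T\ge\mathbb E\big[(1-s)p\delta+\mu(T)\big]-\varepsilon'.\tag{6}$$

For $\star={\rm av}$, take $J=T$ and use $\mu\ge0$. This gives $(1-s)\tilde\rho_{\rm av}\le\rho_{\rm av}+\varepsilon'$.

For $\star=\max$, we use [12, Lemma 2.3]. It states that if the elements of $A$ and of $B$ are sampled independently with probabilities $p_1$ and $p_2$, then the expected value of a submodular $f$ on the union of the samples is at least

$$(1-p_1)(1-p_2)f(\emptyset)+p_1(1-p_2)f(A)+(1-p_1)p_2f(B)+p_1p_2f(A\cup B).$$

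Apply this to the blocks of $S$ and of $S^c$, with $p_1=1-t$ and $p_2=t$. It gives

$$\mathbb E_T\,\mu(T)\ge\big((1-t)^2+t^2\big)\mu(S)=(1-s)\mu(S).$$

Now (6) yields $(1-s)\tilde\rho_S\le\rho_{\max}+\varepsilon'$ for every $S$. In both cases, a small enough $\varepsilon_0$ proves (5).

### C. One encoder for all bipartitions

Let $W_S$ attain $\Delta_S$, and fix $\varepsilon_1>0$. Start with an empty tuple $W$. As long as some $S$ has $I(W_S;Z|W)>\varepsilon_1$, append $W_S$ to $W$. This stops after at most $(\log k)/\varepsilon_1$ steps. Define

$$K'(z|x)=\Pr(Z=z\mid W=W(x)),$$

and let $Z'$ be its output. Then $K'\in\mathcal E_{d,C}$ with $C=\lceil C_2(\log k)/\varepsilon_1\rceil$. Moreover $H(Z')=H(Z)$ and $H(Z'|X)=H(Z|W)\ge H(Z|X)$, so the rate does not increase.

The relative entropy of the law of $(W,W_S,Z)$ from that of $(W,W_S,Z')$ equals $I(W_S;Z|W)\le\varepsilon_1$. By Pinsker's inequality and (F2), a small enough $\varepsilon_1(k,\varepsilon)$ ensures that

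$$H(Z'|X_S)\le H(Z'|W_S)\le H(Z|W_S)+\varepsilon/4=H(Z|X_S)+\Delta_S+\varepsilon/4 .$$

By (1), $\rho_S(P,K')\le\tilde\rho_S+\varepsilon/2$ for all $S$. Together with (5), this proves the theorem. ∎

## Appendix E: Proof of Lemma 4

**(a)** Fix $(x_S,y)$. Let $\gamma'$ be the Gaussian law that includes only the shifts of $\theta_{y,A}$ with $A\subseteq S$. Given also $Z=z$, the law of $\theta$ is a mixture of translates of $\gamma'$. Its $\chi^2$-divergence from $\gamma'$ is

$$\mathbb Ee^{2\beta R}-1\le e^{2\beta}\,\mathbb E|R|,\qquad R=|\mathcal A|^{-1}\sum_{A\in\mathcal A,\ A\not\subseteq S}\sigma^A\sigma'^A,$$

where $\sigma$ and $\sigma'$ come from independent samples of $X$ given $(x_S,y,z)$.

Without the conditioning on $z$, the bulk signs outside $S$ are independent and fair. Then $\mathbb ER^2$ is the fraction of pairs $A,A'$ with $A\setminus S=A'\setminus S\ne\emptyset$. Such pairs intersect, so this fraction is $O(1/n)$.

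Let $p_z=\Pr(z|x_S,y)$. Conditioning both samples on $z$ multiplies their law by a density whose $L^2$ norm is at most $1/p_z$. Thus $\mathbb E|R|=O(n^{-1/2})/p_z$. Averaging over $z$ and using $D\le\chi^2$ gives $I(Z;\theta|X_S,Y)=O(k'n^{-1/2})$. Taking $S=\emptyset$ and a constant $Z$ gives the second assertion.

**(b)** The chain rule gives

$$I(X_S;X_{S^c}|Y,\theta)=I(X_S;X_{S^c}|Y)+I(X;\theta|Y)-I(X_S;\theta|Y)-I(X_{S^c};\theta|Y).$$

By (a), $I(X_S;\theta|Y)=\mathbb E\,D({\rm Law}(\theta|X_S,Y)\|\gamma)-o(1)$. Keeping only the coordinates $\theta_{Y,A}$ with $A\subseteq S$ shows that this divergence is at least $\beta\nu(S)$. For $S=[V]$ it equals $\beta$.

**(c)** Fix $S$, and let $j_y$ be the number of views of tag $y$ that lie in $S$. Define

$$\Lambda_y=2^{j_y}\,\mathbf 1[\text{these views are all ones}]\,\exp\Big(\sqrt{2\beta/|\mathcal A|}\sum_{A\subseteq S}\theta_{y,A}\sigma^A-\beta\nu(S)\Big).$$

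Given $Y$ and $\Lambda_Y$, every other $\Lambda_y$ has mean one. Predict $Y$ with probabilities proportional to $\Lambda_y$. Jensen's inequality gives

$$H(Y|X_S,\theta)\le\mathbb E\log(1+k/\Lambda_Y)\le\log2+\mathbb E|L-\log\Lambda_Y| .$$

Given $Y$, the variable $\log\Lambda_Y$ is Gaussian, with mean $j_Y\log2+\beta\nu(S)$ and variance $2\beta\nu(S)$. For $S=S_*$ or $S_*^c$, we have $\beta\nu(S)\to L/2$ in probability, while $j_Y$ has mean $\ell/2$ and variance at most $\ell/4$. Since $\ell\log2=L-\log\ell$, the bound is $O(\sqrt L)+o(1)$.

**(d)** Let $\mathcal M$ be the set of labels whose tags are all ones. Given $(X,Z)$, the label $Y$ is uniform on $\mathcal M$. The tags have density $|\mathcal M|/\ell$ relative to the uniform law. Their divergence from that law is at most $\log(\mathbb E|\mathcal M|/\ell)\le1$.

Put $f(y,z)=\log(1+k\Pr(y|z))$. Under the uniform law, the events $y\in\mathcal M$ are independent and have probability $\ell/k$. The logarithm of the exponential moment of $\sum_{y\in\mathcal M}f(y,z)$ under that law is therefore

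$$\sum_y\log\big(1+\ell\Pr(y|z)\big)\le\ell .$$

The Donsker–Varadhan inequality, applied for each $z$ and then averaged, gives

$$\mathbb E\big[|\mathcal M|f(Y,Z)\big]=\mathbb E\sum_{y\in\mathcal M}f(y,Z)\le I(X;Z)+1+\ell .$$

The count $|\mathcal M|$ stochastically dominates a binomial variable of mean $\ell$, so $\Pr(|\mathcal M|<\ell/2)\le4/\ell$ by Chebyshev's inequality. Also $0\le f\le\log(1+k)\le\ell\log4$. Hence

$$I(Y;Z)\le\mathbb Ef(Y,Z)\le\tfrac2\ell\big(I(X;Z)+1+\ell\big)+4\log4\le\tfrac2\ell I(X;Z)+9 .$$

**(e)** If $a=0$, the views are independent given $Y$, and the inequality holds without an error term. Otherwise, given $Y$, the two sides of $S_*$ consist of independent $\kappa$-correlated pairs of fair signs, together with variables independent across the cut. Two-function hypercontractivity [17, Ch. 9] gives

$$\mathbb E[f(X_{S_*})g(X_{S_*^c})]\le\|f\|_{1+\kappa}\|g\|_{1+\kappa}.$$

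Let $f^{1+\kappa}$ and $g^{1+\kappa}$ be the likelihood ratios of the two sides given $Z=z$, so that both norms equal one. Apply the Donsker–Varadhan inequality to $\log(fg)$ and average over $y$ and $z$. The left side of (e) is then at most

$$(1+\kappa)I(X;Z|Y)\le I(X;Z|Y)+\kappa\log k' .\qquad∎$$

## Appendix F: Proof of Theorem 2

We choose $\ell$ at the end, as a function of $d$, $\alpha$ and $m$. It suffices to treat an arbitrary sequence of classes with $V\to\infty$ and $\dim\mathcal E=o(V^r)$. In Part B, constants may depend on $d$, $\ell$ and $k'$, but not on $V$.

### A. Averages over $\theta$

For each set $S$ and each $k'$-ary encoder $K'$, define

$$F_S(\theta)=\rho_S(P_\theta,K_\theta),\qquad F_{K'}(\theta)=\mathbb E_{S_*}\big[\rho_{S_*}(P_\theta,K_\theta)-\rho_{S_*}(P_\theta,K')\big]-\tfrac2\ell I(P_\theta,K').$$

Expectations over $\theta$ refer to the joint law of Lemma 4. Part (b) of that lemma gives $\mathbb EF_S\le v_S+o(1)$.

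By (1), the mean of $\rho_S(P_\theta,K_\theta)-\rho_S(P_\theta,K')$ is

$$\big[H(Y|X_S,\theta)+H(Y|X_{S^c},\theta)-H(Y|X,\theta)-H(Y|\theta)\big]-\big[H(Z|X_S,\theta)+H(Z|X_{S^c},\theta)-H(Z|X)-H(Z|\theta)\big].$$

Take $S=S_*$ and average. By (a), $H(Y|\theta)=L-o(1)$. By (c), the first bracket is then at most $c_0\sqrt L-L+o(1)$.

By (a) again, $H(Z|X_S,\theta)\ge H(Z|X_S,Y)-o(1)$. So the second bracket is at least

$$I(X;Z|Y)-I(X_S;Z|Y)-I(X_{S^c};Z|Y)-I(Y;Z)-o(1).$$

By (d) and (e), this is at least $-\frac2\ell I(X;Z)-9-o(1)$. Finally, (a) gives $\mathbb EI(P_\theta,K')=I(X;Z)-I(Z;\theta)=I(X;Z)-o(1)$. Altogether, uniformly in $K'$,

$$\mathbb EF_{K'}\le-L+c_0\sqrt L+9+o(1).\tag{7}$$

### B. One source for the whole class

All these functions $F$ are bounded below by a constant, and their means are bounded above by a constant. By Markov's inequality, the event $F\le\mathbb EF+1$ has probability at least $4c_1$, for some constant $c_1\in(0,1/4]$. By Lemma 4(a), its $\gamma$-measure is at least $3c_1$ for large $n$.

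Write $\mathbb E_0$ for expectation under $P_0$, and set

$$\Theta=\{\theta:\ \mathbb E_0w_\theta\ge1/2,\ \ \mathbb E_0w_\theta^2\le e^{2\beta}/c_1\}.$$

The function $\mathbb E_0w_\theta$ is the density of $\theta$ with respect to $\gamma$, so it tends to one in $L^2(\gamma)$. The $\gamma$-mean of $\mathbb E_0w_\theta^2$ is $e^{2\beta}$. Hence, for large $n$, we have $\gamma(\Theta)\ge1-2c_1\ge1/2$, and each set $\Theta\cap\{F\le\mathbb EF+1\}$ has $\gamma$-measure at least $c_1$.

Next we show that the functions $F$ vary slowly on $\Theta$. We have

$$|w_\theta-w_{\theta'}|\le\sqrt{2\beta}\,|G_\theta-G_{\theta'}|\,(w_\theta+w_{\theta'}),\qquad\mathbb E_0(G_\theta-G_{\theta'})^2=\frac{\|\theta-\theta'\|^2}{k|\mathcal A|}.$$

By Cauchy–Schwarz, $\|P_\theta-P_{\theta'}\|_1=O(\|\theta-\theta'\|\,n^{-r/2})$ on $\Theta$.

By (1) and (F2), the functions $F_{K'}$ have a common modulus of continuity in $P_\theta$. For $F_S$, put $f=w_\theta/\mathbb E_0w_\theta$ and $f_T=\mathbb E_0[f|\sigma_T,Y]$. The tilt involves only the bulk signs and $Y$, so

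$$F_S=I_{P_0}(X_S;X_{S^c}|Y)+\mathbb E_0\big[f\log f-f_S\log f_S-f_{S^c}\log f_{S^c}+f_\emptyset\log f_\emptyset\big].$$

On $\Theta$ these densities are bounded in $L^2$. Truncation shows that $f\mapsto\mathbb E_0f\log f$ is uniformly continuous in $L^1$ on such sets, with a modulus that depends only on the $L^2$ bound.

Consequently there is a constant $c_2>0$ such that every $F$ changes by at most one between points of $\Theta$ at distance at most $c_2n^{r/2}$. Gaussian measure satisfies $\gamma(A)\gamma(B)\le\exp(-{\rm dist}(A,B)^2/4)$ [19]. Therefore

$$\gamma\big(\Theta\cap\{F>\mathbb EF+2\}\big)\le c_1^{-1}\exp(-c_2^2n^r/4).\tag{8}$$

By Haussler's bound [20], a class of $[0,1]$-valued functions of pseudo-dimension $D$ has an $L^1$ cover of radius $\zeta$ and size at most $e(D+1)(2e/\zeta)^D$, under any probability law. For fixed $\zeta$, the class $\mathcal E$ thus has a $\zeta$-net of size $\exp(o(n^r))$ in the metric $\mathbb E_0\sum_z|K'(z|X)-K''(z|X)|$.

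On $\Theta$, Cauchy–Schwarz shows that passing to a nearest net point changes the joint law of $(X,Z)$ by $O(\sqrt\zeta)$. By (F2), for a small constant $\zeta$ this changes $F_{K'}$ by at most one.

Apply (8) and a union bound to the net and to the $2^V$ functions $F_S$. When $r=1$, the latter are omitted: the views are then independent given $Y$ and $\theta$, so $F_S=0$. For large $V$, we obtain one $\theta\in\Theta$ such that

$$F_S(\theta)\le v_S+3\ \text{ for all }S,\qquad F_{K'}(\theta)\le-L+c_0\sqrt L+13\ \text{ for all }K'\in\mathcal E .$$

Fix $P=P_\theta$ and $K=K_\theta$. Since $2L/\ell\le3$, every $K'\in\mathcal E$ of rate at most $mL$ satisfies

$$\mathbb E_{S_*}\rho_{S_*}(P,K')\ge\mathbb E_{S_*}\rho_{S_*}(P,K)+L-c_0\sqrt L-13-3m .\tag{9}$$

### C. The factors

In this part, implied constants depend only on $d$, $\alpha$ and $m$.

Suppose that $\star={\rm av}$. The average of $v_S$ is $\beta(1-2^{-d})=(2^d-1)L$. By (9),

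$$\rho_{\rm av}(P,K')-\alpha\rho_{\rm av}(P,K)\ge\big(1-(\alpha-1)(2^d-1)\big)L-O(\sqrt L).$$

The coefficient of $L$ is positive because $\alpha<\alpha_d^{\rm av}$.

Suppose that $\star=\max$. Let $S$ contain fractions $(1+u_1)/2$ and $(1+u_2)/2$ of the two halves of the bulk, and put $\omega=(u_1^2+u_2^2)/2$. If edges are present, the expander mixing lemma shows that the fraction of edges cut is at most

$$(1-u_1u_2)/2+4/\ell\le(1+\omega)/2+4/\ell .$$

By convexity of $g_d$,

$$\nu(S)+\nu(S^c)=\tfrac12\big(g_d(u_1^2)+g_d(u_2^2)\big)+o(1)\ge g_d(\omega)-o(1).$$

Since $a/\ell=O(1)$, we obtain

$$v_S\le a\,\frac{1+\omega}2+L\big(1-g_d(\omega)\big)+O(1)\le\frac{a+L}{\alpha_d^{\max}}+O(1).$$

For $d\ge2$, the last step holds because the middle expression is concave in $\omega$ and is stationary at $\omega_d$, by the choice of $a$. For $d\le1$, it follows from $a=0$, $g_0=1$ and $g_1=(1+\omega)/2$.

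Under $P_\theta$, the edge signs keep their law and remain independent of $Y$. Every edge crosses $S_*$, so $\rho_{S_*}(P,K)\ge a$. By (9),

$$\rho_{\max}(P,K')-\alpha\rho_{\max}(P,K)\ge\big(1-\alpha/\alpha_d^{\max}\big)(a+L)-O(\sqrt L).$$

In both cases the right side exceeds one when $\ell$ is large enough in terms of $d$, $\alpha$ and $m$. All views are binary when $a=0$. ∎
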